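\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\D}[2]{\mathbb{D}(#1\Vert #2)}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\IB}{\mathsf{IB}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tV}{\widetilde V}

\begin{document}
\title{Covert Communication against Wardens with Bounded Memory:
Streaming Resolvability and the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covert communication over $n$ channel uses when the warden reads his observations once, in order, with $\rho n$ nats of classical memory. He knows the code and has unlimited computing power. For discrete memoryless channels in the square-root regime, under the usual absolute continuity assumptions and with private randomness at the encoder, we determine the complete first-order tradeoff among message length, key length and memory. The memory bound does not change the largest throughput. In the formula for the key, it replaces the warden's channel by its most informative compression at rate $\rho$. Consequently, however large his channel advantage, every throughput below the covert capacity is achievable without a key when $\rho$ is below a positive constant that depends on the channels. At a cost of $o(\sqrt n)$ further key nats, the same tradeoff is achieved by a receiver who reads only $n^{1/2+\epsilon}$ outputs. For power-constrained Gaussian channels on which the warden's signal-to-noise ratio is $g$ times the receiver's, the key must be $[g(1-e^{-2\rho})-1]^+$ times as long as the message. The main tool is a resolvability theorem that holds simultaneously for all streaming observers, including those designed with the codebook in hand. The codes are random and are not claimed to be efficient.
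\end{abstract}

\section{Introduction}

A transmitter who must hide the existence of her signal from a warden can typically send on the order of $\sqrt n$ bits in $n$ channel uses~\cite{Bash}. The optimal constants were found in~\cite{Wang,Bloch}. Using channel resolvability~\cite{HanVerdu}, Bloch~\cite{Bloch} also determined how much secret key the optimal throughput requires. Suppose that the inputs are binary and that codewords contain about $w$ non-innocent symbols. The message can then have $w\D{P_1}{P_0}$ nats, while message and key together must have $w\D{Q_1}{Q_0}$ nats, where $P_x$ and $Q_x$ are the output laws of the receiver and the warden. No key is needed if the first divergence is larger, which extends~\cite{Che}. If the second is larger, a key of order $\sqrt n$ is needed. Later work refined these results to second order~\cite{Tahmasbi,Zhang} and traced the tradeoff between throughput and key~\cite{Bounhar}.

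The two limits come from very different tests. The test that limits the throughput counts symbols and needs $O(\log n)$ memory. The test that forces a key compares the observation with every codeword. This raises the question that we answer here: \emph{how much memory does the warden need to profit from a better channel?} One might expect $O(\sqrt n)$ nats to suffice, since a codeword has only that much entropy. We show that he needs a constant number of nats per channel use, and we compute exactly what each such constant is worth.

Limiting an adversary's memory goes back to Maurer's bounded-storage model~\cite{Maurer}. Nisan and Zuckerman~\cite{NZ} showed how to recycle randomness against space-bounded tests, and Vadhan~\cite{Vadhan} showed how honest parties can get by with reading few symbols. The closest results on detection that we know are the memory--sample lower bounds of Raz~\cite{Raz} and of Garg, Kothari and Raz~\cite{GKR}. They determine orders of magnitude, in models where the description of each measurement arrives with its outcome. Our problem differs in two ways. The whole code is known to the warden in advance, and the size of the key depends on the exact constant. To our knowledge, the memory--key tradeoff has not been determined before.

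Our results are the following. For discrete memoryless channels (DMCs) they hold under assumptions (A1) and (A2) of Section~\ref{sec:model}.
\begin{itemize}
\item For weak signals, the randomness that suffices to simulate a memoryless output for every one-pass observer with $\rho n$ nats of memory is given by the information bottleneck function~\cite{WW,Tishby} at rate $\rho$ (Theorem~\ref{th:res}).
\item We give a single-letter characterization of the achievable message and key lengths over DMCs for every $\rho>0$ (Theorems~\ref{th:ach} and~\ref{th:conv}). For small $\rho$, covert capacity is approached without a key (Corollary~\ref{cor:main}).
\item With $o(\sqrt n)$ more key nats, the receiver needs to store only $n^{1/2+\epsilon}$ outputs, so the warden may have almost quadratically more memory than he does (Theorem~\ref{th:bob}).
\item For Gaussian channels with a power constraint, we obtain the tradeoff in closed form (Theorem~\ref{th:gauss}).
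\end{itemize}

The difficulty is in achievability. A warden who could see all $n$ symbols at once would run the optimal test and store one bit, so the size of his final state proves nothing. A union bound over wardens also fails: there are doubly exponentially many of them and only $e^{O(\sqrt n)}$ codewords. We show that a little side information makes the warden's posterior nearly a product distribution at each of finitely many checkpoints. Product distributions form a class small enough for a random code to sample uniformly well. This lets us carry the analysis from an independent and identically distributed (i.i.d.) input over to the code, one checkpoint at a time. The first step is in the spirit of Eldan's measure decompositions~\cite{Eldan} and uses the optimality conditions for mixture likelihoods~\cite{Lindsay}. The second is in the spirit of dense model theorems~\cite{RTTV}.

Sections~\ref{sec:notation} and~\ref{sec:model} give the notation and the model. Section~\ref{sec:res} proves the resolvability theorem, and Section~\ref{sec:ach} applies it to covert communication. Section~\ref{sec:conv} proves the converse. Section~\ref{sec:ext} treats receivers with small memory and Gaussian channels. The lemmas are proved in the appendices.

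\section{Notation}\label{sec:notation}

Logarithms are natural, $[n]=\{1,\dots,n\}$ and $[t]^+=\max(t,0)$. Boldface letters are vectors of length $n$. We write $\mathbb D$, $\V$, $\chi^2$, $\I$ and $h$ for relative entropy, total variation, chi-squared divergence, mutual information and binary entropy. If $\Phi$ is a channel with input law $Q$, then $Q\Phi$ is its output law and $\I(Q,\Phi)$ is its mutual information.

We use the inequalities of Hoeffding, Bernstein and McDiarmid, and Rademacher symmetrization and contraction~\cite{BLM}. We also use the following soft-covering bound~\cite[Sec.~VII]{Cuff}. Let a pair $(X,Z)$ have density $L$ with respect to the product of its marginals. If the channel input is chosen uniformly among $m$ independent copies of $X$, then the expected total variation between the resulting output law and the law of $Z$ is at most
\begin{equation}\label{eq:soft}
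\P(L>\Lambda)+\tfrac12\sqrt{\Lambda/m}\qquad\text{for every }\Lambda>0.
\end{equation}

\section{Covert communication against a streaming warden}\label{sec:model}

Alice reaches Bob and the warden Willie through DMCs with a common finite input alphabet. Input $x$ produces the output laws $P_x$ and $Q_x$, and $0$ is the innocent input. For an input distribution $p$, let $P_p=\sum_xp(x)P_x$ and $Q_p=\sum_xp(x)Q_x$. We make the assumptions that give the square root law in~\cite{Bloch,Wang}.
\begin{itemize}
\item[(A1)] $P_x\ll P_0$ and $Q_x\ll Q_0$ for all $x$. After removing unused outputs, $P_0$ and $Q_0$ have full support.
\item[(A2)] $Q_0$ is not a mixture of $\{Q_x:x\ne0\}$, and $P_x\neq P_0$ for some $x$.
\end{itemize}

The message $W\in[M]$ and the key $S\in[K]$ are uniform and independent. Alice either stays silent, sending $0$ throughout, or encodes $(W,S)$ into $\bX$ using private randomness. From $(\bY,S)$, Bob outputs a message or declares silence. Let $P_{\rm err}$ be the sum of his average error probabilities in the two cases.

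A \emph{warden with memory $m$} is a sequence of maps $G_i=g_i(G_{i-1},Z_i)$, where $G_0$ is constant and each $G_i$ takes at most $e^m$ values. The maps are arbitrary and may depend on the code. We measure covertness by
\[
\mathsf D_m=\sup\ \D{P^1_{G_n}}{P^0_{G_n}},
\]
where the supremum is over these wardens, and the superscripts indicate transmission and silence. Any later processing of $G_n$ is covered by the data processing inequality. A warden with a free random tape is also covered, since we may condition on the tape. For $m\ge n\log|\mathcal Z|$, this is the usual criterion $\D{P_{\bZ}}{Q_0^n}$.

Fix $\delta,\rho>0$. A pair $(r,k)\in\mathbb R_+^2$ is \emph{achievable} if some sequence of codes satisfies
\[
\liminf\frac{\log M}{\sqrt n}\ge r,\qquad \limsup\frac{\log K}{\sqrt n}\le k,\qquad P_{\rm err}\to0,\qquad \limsup\mathsf D_{\rho n}\le\delta .
\]
Let $\cR(\delta,\rho)$ be the closure of the set of achievable pairs.

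Let $\mu$ be a finitely supported positive measure on the set of input distributions. It describes a scheme that draws its input from $p$ in about $\mu(p)\sqrt n$ positions. For a channel $\Phi$ from $\mathcal Z$ to a finite set, define
\begin{align*}
\chi(\mu)&=\sum_z\frac{\big(\int(Q_p(z)-Q_0(z))\,d\mu\big)^2}{Q_0(z)},&
A(\mu)&=\int\D{P_p}{P_0}\,d\mu,\\
B_\Phi(\mu)&=\int\D{Q_p\Phi}{Q_0\Phi}\,d\mu,&
B_\rho(\mu)&=\sup_{\Phi:\,\I(Q_0,\Phi)\le\rho}B_\Phi(\mu).
\end{align*}
Allowing arbitrary output alphabets does not change $B_\rho$, because relative entropy is a supremum over finite quantizations. Time-sharing with a constant channel gives
\begin{equation}\label{eq:scale}
B_{\rho'}(\mu)\le(\rho'/\rho)B_\rho(\mu)\qquad\text{for }\rho'\ge\rho .
\end{equation}
Let $\cR^*(\delta,\rho)$ be the closure of the set of $(r,k)\in\mathbb R_+^2$ such that, for some $\mu$,
\begin{equation}\label{eq:region}
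\chi(\mu)\le2\delta,\qquad r\le A(\mu),\qquad k\ge B_\rho(\mu)-A(\mu).
\end{equation}
Our main result is that $\cR(\delta,\rho)=\cR^*(\delta,\rho)$. The next lemma lets us pass from total variation to relative entropy.

\begin{lemma}\label{lm:cont}
If $\V(P,P')\le\eta\le1/e$ and $1+\chi^2(P\Vert R)\le e^b$, then
\[
\D{P}{R}\le\D{P'}{R}+\eta\big(b+1+3\log(1/\eta)\big).
\]
\end{lemma}
By (A1), the laws of $\bZ$, or of any processed version of $\bZ$, under transmission and silence satisfy the hypothesis with $b=O(n)$.

\section{Streaming resolvability}\label{sec:res}

Consider a pair $(X,Z)$ whose law depends on $n$. The input alphabet has bounded size, and the output alphabet is any standard Borel space. Let $\Pi$ and $Q$ be the marginals, and let $\lambda_z(x)=\P(X=x|Z=z)/\Pi(x)$. For $\theta\in(0,1)$, call the pair \emph{$\theta$-weak} if there are a constant $c$ and a sequence $\kappa=n^{\theta-1+o(1)}$ such that, for all $z$ and $x$,
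\[
1/c\le\lambda_z(x)\le c,\qquad \E_\Pi(\lambda_z-1)^2\le\kappa,\qquad \I(X;Z)=O(n^{\theta-1}).
\]
The basic covert problem has $\theta=1/2$. Define the bottleneck function
\[
\IB(\rho)=\sup\{\I(X;U):\ X-Z-U,\ \I(Z;U)\le\rho\}.
\]
It is at most $\kappa$, and it satisfies the analogue of~\eqref{eq:scale}. Set
\[
s=n^\theta,\qquad \zeta=\tfrac15\min(\theta,1-\theta),\qquad \eta=\exp(-n^{\theta-3\zeta}),\qquad \xi=\exp(-n^{\theta-2\zeta}).
\]
Note that $\xi$ is eventually smaller than every fixed power of $\eta$.

The \emph{ideal law} is the one under which $\bZ\sim Q^n$. An \emph{observer} has finite states and draws $G_i$ from a kernel given $(G_{i-1},Z_i)$. It is \emph{$\rho$-bounded} if for every $t$ there is a distribution $R_t$ such that, under the ideal law,
\begin{equation}\label{eq:bounded}
\P\big(P(G_t|\bZ)>e^{\rho n}R_t(G_t)\big)\le\xi .
\end{equation}
A warden with memory $\rho n$ is $\rho$-bounded, with $R_t$ uniform. The extra generality is used only in Section~\ref{sec:bob}.

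The code is built as follows. Split $[n]$ into consecutive blocks $I_1,\dots,I_J$ of length at most $\lceil n/J\rceil$, ending at times $t_1,\dots,t_J$, and let $N_0=\lceil\eta^{-2}\log N\rceil$. For all $j\in[J]$, $w\in[N]$ and $\sigma_j\in[N_0]$, draw independent words $x_j(w,\sigma_j)\sim\Pi^{I_j}$. The channel input is
\[
\bx(w,\sigma)=\big(x_1(w,\sigma_1),\dots,x_J(w,\sigma_J)\big),
\]
where the index $w$ and the seeds $\sigma_1,\dots,\sigma_J$ are uniform and independent. The seeds act as in a randomness extractor~\cite{NZ}.

\begin{theorem}\label{th:res}
Let $(X,Z)$ be $\theta$-weak and fix $\rho,\epsilon>0$. Suppose that
\[
n\,\IB(\rho)+3\epsilon s\le\log N=O(s),
\]
and let $J$ be a constant such that $\lceil n/J\rceil\I(X;Z)\le\epsilon s/2$ for large $n$. With probability $1-o(1)$, the code has the following property. For every $\rho$-bounded observer, the laws of $G_n$ under the code and under the ideal law are within total variation $7J^2\eta$. The seeds use $J\log N_0=o(s)$ nats.
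\end{theorem}

\begin{IEEEproof}
All estimates hold for large $n$, uniformly over observers. Expectations refer to the ideal law unless stated otherwise.

\paragraph{Product tests}
Let $\cK$ be the set of vectors $v=(v_1,\dots,v_n)$ of functions $v_i:\mathcal X\to[1/c,c]$ with $\E_\Pi v_i=1$ and $\E_\Pi(v_i-1)^2\le\kappa$. It is compact and convex. For the inner product $\langle u,v\rangle=\sum_i\E_\Pi u_iv_i$, its squared diameter is at most $4n\kappa$. Each $f_v(\bx)=\prod_iv_i(x_i)$ is a probability density with respect to $\Pi^n$. Put
\[
\Lambda_1=e^{n\IB(\rho)+\epsilon s},\quad \Lambda_2=e^{\epsilon s},\quad \Lambda=\Lambda_1\Lambda_2,\quad m=\lceil e^{3\epsilon s/2}\rceil,\quad L_j(\bx)=\prod_{i\in I_j}\lambda_{Z_i}(x_i).
\]
Let $\mathcal F$ consist of $0$ and the functions $\min(f_v,\Lambda_1)$ and $\min(f_v,\Lambda)$ for $v\in\cK$. Let $\mathcal G$ be its closed convex hull, and define
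\[
\Delta(\sigma)=\sup_{g,g'\in\mathcal G}\Big\{\frac1N\sum_w[g-g']^+(\bx(w,\sigma))-\E_{\Pi^n}[g-g']^+\Big\}\ge0 .
\]

\begin{lemma}\label{lm:code}
With probability $1-o(1)$, the code satisfies the following.
\begin{itemize}
\item[(i)] The average of $\Delta(\sigma)$ over $\sigma$ is at most $\xi$.
\item[(ii)] For each $j$, $\P(L_j(\bX)>\Lambda_2)\le\xi$ when the code is used.
\item[(iii)] For each $j$ and each $\mathcal A\subset[N]$ of size $m$, the output of block $j$ is within total variation $2\eta$ of $Q^{I_j}$ when $w$ is uniform on $\mathcal A$ and $\sigma_j$ is uniform.
\end{itemize}
\end{lemma}
None of these properties refers to an observer. Fix such a code, and then any $\rho$-bounded observer.

\paragraph{Augmenting the observer's state}
\begin{lemma}\label{lm:dec}
Let $\tV$ be a random element of $\cK$ and let $\beta>0$. There are a distribution $q$ on $\cK$ and a kernel from $\tV$ to $V\in\cK$, with density at most $e^{2\beta n\kappa}$ with respect to $q$, such that almost surely
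\[
\E[\tV|V]=V\quad\text{and}\quad\E\big[e^{\langle u,\tV-V\rangle}\big|V\big]\le e^{\|u\|^2/(2\beta)}\ \text{ for all }u .
\]
\end{lemma}
Take $\beta=n^{4\zeta}$. We define augmented states $H_j=(G_{t_j},V_j)$, starting from $H_0=(G_0,\one)$. Obtain $\tV_j$ from $V_{j-1}$ by replacing its coordinates $i\in I_j$ with $\lambda_{Z_i}$. Then draw $V_j$ by applying Lemma~\ref{lm:dec} to the ideal law of $\tV_j$ conditioned on $G_{t_j}$. Thus $H_j$ is generated from $(H_{j-1},Z_{I_j})$ by a fixed kernel, which we use under every input law. By induction,
\[
V_{j,i}=\E[\lambda_{Z_i}|H_j],\qquad V_{j,i}=1\ \text{ for }i>t_j,\qquad f_{\tV_j}=f_{V_{j-1}}L_j .
\]

We first show that averaging products given $H_j$ yields nearly a product. Let $g_j^*=\E[f_{\tV_j}|H_j]$. Write $V=V_j$, and let $\tV,\tV'$ be conditionally independent copies of $\tV_j$ given $H_j$. With division taken pointwise,
\begin{align}
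\E_{\Pi^n}\frac{(g_j^*)^2}{f_{V}}
&=\E\Big[\prod_i\Big(1+\E_\Pi\frac{(\tV_i-V_i)(\tV_i'-V_i)}{V_i}\Big)\Big|H_j\Big]\nonumber\\
&\le\E\Big[\exp\Big\langle\frac{\tV-V}{V},\tV'-V\Big\rangle\Big|H_j\Big]
\le\exp\Big(\frac{2c^2n\kappa}{\beta}\Big)\le\frac1\eta .\label{eq:second}
\end{align}
The first inequality holds because each factor is positive. The second applies Lemma~\ref{lm:dec} to $\tV'$, and the third uses $n\kappa/\beta=n^{\theta-4\zeta+o(1)}$.

The next lemma is the only place where the memory bound enters.
\begin{lemma}\label{lm:evid}
For each $j$, $\E\,\E_{\Pi^n}\big[f_{V_j}\one\{f_{V_j}>\Lambda_1\}\big]\le2\sqrt\xi$.
\end{lemma}
Write $\bar f_j=\min(f_{V_j},\Lambda_1)$. For any $\Gamma>0$,
\[
[g_j^*-\Gamma\bar f_j]^+\le\frac{(g_j^*)^2}{\Gamma f_{V_j}}+g_j^*\one\{f_{V_j}>\Lambda_1\}.
\]
By~\eqref{eq:second}, Lemma~\ref{lm:evid} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dense}
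\E\,\E_{\Pi^n}[g_j^*-\Gamma\bar f_j]^+\le\frac1{\Gamma\eta}+\sqrt{2\sqrt\xi/\eta}.
\end{equation}

\paragraph{Passing from the i.i.d.\ input to the code}
Let $\ell_j(H_j,\bx)$ be the density of the law of $H_j$ under input $\bx$ with respect to its ideal law. Then $\ell_0=1$ and $\ell_j=\E[\ell_{j-1}L_j|H_j]$. Let $\overline\E$ denote expectation under the ideal law together with an independent uniform choice of $\bx=\bx(w,\sigma)$. Set $\Gamma_0=1$ and $\Gamma_j=(\Gamma_{j-1}/\eta)^2$, so that $\Gamma_J$ is a fixed power of $1/\eta$. We claim that
\begin{equation}\label{eq:claim}
e_j:=\overline\E[\ell_j-\Gamma_j\bar f_j]^+\le2j\eta .
\end{equation}
Clearly $e_0=0$. On the event $L_j\le\Lambda_2$ we have $\bar f_{j-1}L_j\le\min(f_{\tV_j},\Lambda)$. Hence
\[
\ell_{j-1}L_j\le\ell_{j-1}L_j\one\{L_j>\Lambda_2\}+[\ell_{j-1}-\Gamma_{j-1}\bar f_{j-1}]^+L_j+\Gamma_{j-1}\min(f_{\tV_j},\Lambda).
\]
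Under $\overline\E$, the first term on the right has mean at most $\xi$ by Lemma~\ref{lm:code}(ii), and the second has mean $e_{j-1}$. Let $\hat g_j=\E[\min(f_{\tV_j},\Lambda)|H_j]$ and $\Gamma=\Gamma_{j-1}/\eta^2$. Conditioning on $H_j$ gives
\[
e_j\le\xi+e_{j-1}+\Gamma_{j-1}\overline\E[\hat g_j-\Gamma\bar f_j]^+ .
\]
For every value of $H_j$, both $\hat g_j/\Gamma$ and $\bar f_j$ belong to $\mathcal G$. By Lemma~\ref{lm:code}(i), we may therefore replace the average over the code by $\E_{\Pi^n}$ at a cost of $\Gamma\xi$. Since $\hat g_j\le g_j^*$, \eqref{eq:dense} gives
\[
e_j\le e_{j-1}+\xi+\Gamma_j\xi+\eta+\Gamma_{j-1}\sqrt{2\sqrt\xi/\eta}\le e_{j-1}+2\eta .
\]
This proves~\eqref{eq:claim}.

\paragraph{The next block looks ideal}
Now let the code be used, and fix $0\le j<J$. Given $H_j$ and $\sigma_1,\dots,\sigma_j$, the posterior probability of $w$ is $\ell_j/(N\bar\ell_j)$, where $\bar\ell_j$ is the average of $\ell_j(H_j,\bx(w,\sigma))$ over $w$. Under the code,
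\[
\P(\bar\ell_j<\eta)\le\eta,\qquad \P(\ell_j>2\Gamma_j\Lambda_1)=\overline\E\big[\ell_j\one\{\ell_j>2\Gamma_j\Lambda_1\}\big]\le2e_j .
\]
Outside these events, the true index has posterior probability at most $2\Gamma_j\Lambda_1/(\eta N)\le1/m$. So the expected posterior mass on atoms larger than $1/m$ is at most $\eta+2e_j$.

Redistributing this mass gives a distribution whose atoms are all at most $1/m$. Such a distribution is a mixture of uniform distributions on sets of size $m$. The seed $\sigma_{j+1}$ is independent of the index and of the conditioning. By Lemma~\ref{lm:code}(iii), the conditional law of $Z_{I_{j+1}}$ is within $3\eta+2e_j\le7J\eta$ of $Q^{I_{j+1}}$ on average.

It follows that $(G_{t_j},Z_{I_{j+1}})$ is within $7J\eta$ of a pair in which the block is ideal and independent of the state. The distance between the laws of the state under the code and under the ideal law thus grows by at most $7J\eta$ per block. Summing over the $J$ blocks proves the theorem.
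\end{IEEEproof}

\section{Covert communication from streaming resolvability}\label{sec:ach}

\begin{theorem}\label{th:ach}
Under (A1) and (A2), $\cR^*(\delta,\rho)\subset\cR(\delta,\rho)$. If $\chi(\mu)\le2\delta$ and $B_\rho(\mu)<A(\mu)$, then every $r<A(\mu)$ is achievable with $K=1$.
\end{theorem}

\begin{IEEEproof}
We may assume that $A(\mu)>0$, since the points with $r=0$ follow by scaling such a measure toward zero. Replace each atom $p$ by $(1-t)p+t\delta_0$ with $t>0$ small. This multiplies $\chi$ by $(1-t)^2$, does not increase $B_\rho$, and changes $A$ by an arbitrarily small amount. We may thus assume that $\chi(\mu)<2\delta$ and that $p(0)>0$ for every atom.

\paragraph{Code generation}
Treat each atom $p$ as a new input letter, which Alice implements with private randomness. Give it probability $\Pi(p)=\mu(p)/\sqrt n$, and give the innocent letter the remaining probability $1-\alpha$. Each $Q_p$ has full support, so the resulting pair $(X,Z)$ is $\frac12$-weak with $\kappa=O(\alpha)$.

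Let $U$ be the output of a channel $\Phi$ applied to $Z$. Then $n\I(X;U)\le\sqrt nB_\Phi(\mu)$. By concavity of mutual information in the input law, $\I(Z;U)\ge(1-\alpha)\I(Q_0,\Phi)$. With~\eqref{eq:scale}, this gives
\begin{equation}\label{eq:ib}
n\,\IB(\rho)\le\sqrt n\,B_\rho(\mu)/(1-\alpha).
\end{equation}
For small $\epsilon>0$ choose, up to rounding,
\[
\log M=(A(\mu)-\epsilon)\sqrt n,\qquad\log K=[B_\rho(\mu)-A(\mu)+5\epsilon]^+\sqrt n .
\]
Use the code of Theorem~\ref{th:res} with $N=MK$ and $w=(W,S)$. Alice draws the seeds privately. If $B_\rho(\mu)<A(\mu)$ and $\epsilon$ is small, then $K=1$.

\paragraph{Reliability}
We use the threshold decoder of~\cite{Bloch}. Among the $MN_0^J$ codewords for his key, Bob finds those with $\log(P_{\bx}(\bY)/P_0^n(\bY))>\gamma$, where $\gamma=(A(\mu)-\epsilon/2)\sqrt n$. He declares silence if there are none, and outputs their message if it is unique.

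Average over the code. For the transmitted word, the log-likelihood ratio has mean $A(\mu)\sqrt n$ and variance $O(\sqrt n)$, so it passes with probability $1-o(1)$. A word for another message is independent of $\bY$. If $P$ denotes the output law induced by $\Pi$, a change of measure shows that this word passes with probability at most
\begin{equation}\label{eq:wrong}
e^{-\gamma}\big(1+\chi^2(P\Vert P_0)\big)^n=e^{-\gamma+O(1)} .
\end{equation}
Under silence, each word passes with probability at most $e^{-\gamma}$. The union bound gives $\E P_{\rm err}\to0$. Hence some codes have $P_{\rm err}\to0$ and also satisfy Theorem~\ref{th:res}.

\paragraph{Covertness}
For each warden with memory $\rho n$, the law of $G_n$ under the code is within $O(\eta)$ of its ideal law. Lemma~\ref{lm:cont} and data processing give
\[
\mathsf D_{\rho n}\le n\D{Q}{Q_0}+o(1)=\chi(\mu)/2+o(1).
\]
Letting $\epsilon\to0$ completes the proof.
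\end{IEEEproof}

\section{Converse result for DMCs}\label{sec:conv}

\begin{theorem}\label{th:conv}
Under (A1) and (A2), $\cR(\delta,\rho)\subset\cR^*(\delta,\rho)$.
\end{theorem}

The proof uses a warden who compresses his observation without looking at the code. Together with Theorem~\ref{th:ach}, it shows that knowing the code while reading does not improve his first-order performance against an optimal code.

\begin{lemma}\label{lm:sim}
Suppose that $\limsup\mathsf D_{\rho n}\le\delta$ and $\I(Q_0,\Phi)<\rho$. Let $\bU$ be obtained by passing each $Z_i$ through $\Phi$. Then, under transmission, $\D{P_{\bU}}{(Q_0\Phi)^n}=O(n^{1/4})$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Let $(r,k)$ be achievable and let $\epsilon>0$.

\paragraph{Throughput}
A warden can store the type of $\bZ$ in $O(\log n)$ nats. The type is a sufficient statistic for testing the permutation average of $P_{\bZ}$ against $Q_0^n$. If $\bar Q$ is the average of the marginals of $\bZ$, then
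\begin{equation}\label{eq:type}
n\D{\bar Q}{Q_0}\le\mathsf D_{\rho n}\le\delta+o(1).
\end{equation}

\paragraph{A fixed compression}
Fix $\Phi$ with $\I(Q_0,\Phi)<\rho$, and take $\bY$ and $\bU$ conditionally independent given $\bX$. Define
\[
a=\E\,\D{P_{\bY|WS}}{P_0^n},\qquad b=\E\,\D{P_{\bU|WS}}{(Q_0\Phi)^n}.
\]
Fano's inequality gives $(1-P_{\rm err})\log M\le a+1$. As in~\cite{Bloch}, but with $\bU$ in place of $\bZ$, Lemma~\ref{lm:sim} gives
\begin{equation}\label{eq:b}
b=\I(WS;\bU)+\D{P_{\bU}}{(Q_0\Phi)^n}\le\log M+\log K+o(\sqrt n).
\end{equation}

Let $p_i$ be the conditional law of $X_i$ given $(W,S,Y^{i-1},U_{i+1}^n)$. Let $\mu_n$ be $n^{-1/2}$ times the sum over $i$ of the laws of $p_i$. The chain rule and convexity give $a\le\sqrt nA(\mu_n)$. Next we telescope as in~\cite{CK}. Let
\[
d_i=\E\,\D{P_{Y^iU_{i+1}^n|WS}}{P_0^i\times(Q_0\Phi)^{n-i}}.
\]
Then $d_i-d_{i-1}=\E[\D{P_{p_i}}{P_0}-\D{Q_{p_i}\Phi}{Q_0\Phi}]$, so
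\[
b-a=\sqrt n\,\big(B_\Phi(\mu_n)-A(\mu_n)\big).
\]
Also $\bar Q-Q_0=n^{-1/2}\int(Q_p-Q_0)\,d\mu_n$. A second-order expansion in~\eqref{eq:type} gives $\chi(\mu_n)\le2\delta+o(1)$.

By (A2), $\int(1-p(0))\,d\mu\le C\sqrt{\chi(\mu)}$ for a constant $C$. Hence $A(\mu_n)$ and $B_\Phi(\mu_n)$ are bounded, and $\log M=O(\sqrt n)$. After scaling $\mu_n$ by a factor $1-o(1)$, we obtain for large $n$ an element of the convex set
\[
\mathcal M=\{\mu:\ \chi(\mu)\le2\delta,\ A(\mu)\ge r-\epsilon\}
\]
that satisfies $B_\Phi(\mu)-A(\mu)\le k+\epsilon$.

\paragraph{One measure for all compressions}
Write $p=(1-t)\delta_0+t\pi$, where $\pi$ is supported on the non-innocent inputs. With $\psi(u)=u\log u-u+1$,
\[
t^{-1}\D{Q_p\Phi}{Q_0\Phi}=\E_{Q_0\Phi}\Big[t^{-1}\psi\Big(1+t\Big(\frac{Q_\pi\Phi}{Q_0\Phi}-1\Big)\Big)\Big].
\]
The ratio inside is bounded and Lipschitz in $\pi$, uniformly in $\Phi$. The map $(t,u)\mapsto t^{-1}\psi(1+t(u-1))$ extends continuously to $t=0$. So these functions of $(t,\pi)$ form a bounded equicontinuous family. Since $\int t\,d\mu$ is bounded on $\mathcal M$, the Arzel\`a--Ascoli theorem gives finitely many channels $\Phi_1,\dots,\Phi_d$ of rate less than $\rho$ with
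\[
B_\rho(\mu)\le\max_iB_{\Phi_i}(\mu)+\epsilon\qquad\text{for all }\mu\in\mathcal M .
\]
Here time-sharing with a constant channel justifies the strict rate inequality.

Suppose that no $\mu\in\mathcal M$ had $B_{\Phi_i}(\mu)-A(\mu)\le k+2\epsilon$ for all $i$. Separation of convex sets in $\mathbb R^d$ would give a probability vector $(u_i)$ with $\sum_iu_iB_{\Phi_i}-A\ge k+2\epsilon$ on $\mathcal M$. This contradicts the previous step, applied to the channel that selects $\Phi_i$ with probability $u_i$ and reveals $i$. Thus some $\mu\in\mathcal M$ has $B_\rho(\mu)-A(\mu)\le k+3\epsilon$. Let $\epsilon\to0$.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] The largest throughput $C_\delta=\sup\{A(\mu):\chi(\mu)\le2\delta\}$ does not depend on $\rho$. There is a $\rho_0>0$ such that, for $\rho<\rho_0$, every $r<C_\delta$ is achievable with $K=1$.
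\item[(ii)] For binary inputs, let $\omega=\sqrt{2\delta/\chi^2(Q_1\Vert Q_0)}$. Then $C_\delta=\omega\D{P_1}{P_0}$, and the least $k$ with $(C_\delta,k)\in\cR(\delta,\rho)$ is
\[
\omega\Big[\sup_{\Phi:\,\I(Q_0,\Phi)\le\rho}\D{Q_1\Phi}{Q_0\Phi}-\D{P_1}{P_0}\Big]^+ .
\]
\end{itemize}
\end{corollary}

\begin{IEEEproof}
(i) By convexity, splitting each atom $p$ into the individual inputs does not decrease $A$, and it preserves $\chi$. So $C_\delta$ is attained by a measure on the non-innocent inputs. Let $R_x$ be the maximum minus the minimum of $Q_x/Q_0$. For $Z\sim Q_0$, Pinsker's inequality gives
\[
\D{Q_x\Phi}{Q_0\Phi}\le\chi^2(Q_x\Phi\Vert Q_0\Phi)\le R_x^2\,\E\,\V(P_{Z|U},Q_0)^2\le R_x^2\,\I(Q_0,\Phi)/2 .
\]
Thus $B_\rho(\mu)=O(\rho)$ for the maximizer, and Theorem~\ref{th:ach} applies.

(ii) Identify $p$ with $t=p(1)$. The constraint on $\chi$ becomes $\int t\,d\mu\le\omega$, and $\mu=\omega\delta_1$ achieves the stated pair. The function $\D{P_t}{P_0}/t$ is continuous and strictly increasing. So $A(\mu_j)\to C_\delta$ forces $t\,\mu_j(dt)\to\omega\delta_1$ weakly. It follows that $B_\Phi(\mu_j)\to\omega\D{Q_1\Phi}{Q_0\Phi}$ for each $\Phi$, which gives the lower bound on $k$.
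\end{IEEEproof}

When $\rho\ge\log|\mathcal Z|$, the supremum in (ii) is $\D{Q_1}{Q_0}$, and we recover the key length of~\cite{Bloch}.

\section{Extensions and applications}\label{sec:ext}

\subsection{Receivers with small memory}\label{sec:bob}

The decoder in Section~\ref{sec:ach} stores all of $\bY$, which may be more than Willie can store. A key of negligible length reverses this comparison. We count only stored channel outputs, and not the tables that describe the code.

\begin{theorem}\label{th:bob}
Assume (A1) and (A2), and fix $\gamma_0\in(0,1/2)$. The region $\cR(\delta,\rho)$ is unchanged if Bob may read only $O(n^{1-\gamma_0})$ outputs, at positions determined by the key. The scheme spends $\sqrt n/\log n$ key nats on these positions.
\end{theorem}

\begin{IEEEproof}
Let $\ell=\lfloor n^{\gamma_0}\rfloor$ and $n'=\lfloor n/\ell\rfloor$. Form $n'$ consecutive groups of $\ell$ positions. Alice is silent on the leftover positions, which we can ignore by data processing. A \emph{pattern} $T$ selects one position from each group. Draw $K_0=\lceil e^{\sqrt n/\log n}\rceil$ independent uniform patterns, and let a separate part of the key select one of them.

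Alice is silent outside $T$. On $T$ she uses the code of Theorem~\ref{th:ach} with length $n'$ and $\Pi(p)=\ell\mu(p)/\sqrt n$, designed for the memory rate $\rho+6\epsilon$. As a function of $n'$, this pair is $\theta$-weak with $\theta=1/(2-2\gamma_0)$ and $s\sim\sqrt n$. The bound~\eqref{eq:ib} holds with $n'$ on the left. The reliability proof also holds, with $O(\ell)=o(\sqrt n)$ in place of $O(1)$ in~\eqref{eq:wrong}.

For a fixed pattern, a warden induces an observer of the $n'$ selected outputs. This observer generates the silent outputs itself and keeps the warden's state at the end of each group.

\begin{lemma}\label{lm:sample}
With probability $1-o(1)$ over the patterns, the following holds for every warden with memory $\rho n$. For all but a fraction $2n^2K_0^{-1/2}$ of the patterns, the induced observer is $(\rho+6\epsilon)$-bounded at length $n'$.
\end{lemma}

Let $Q_T$ be the product law with marginals $Q$ on $T$ and $Q_0$ elsewhere. By Lemma~\ref{lm:sample} and Theorem~\ref{th:res}, the law of the final state is within $n^{-\omega(1)}$ of its law when $\bZ$ follows the average of $Q_T$ over the $K_0$ patterns.

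Let $Q^*$ be the average of $Q_T$ over all possible patterns. Since $1+\chi^2(Q_T\Vert Q_0^n)=e^{O(\ell)}$, a variance calculation shows that the expected total variation between the two averages is at most $(e^{O(\ell)}/K_0)^{1/2}$. We can therefore choose patterns for which it is $n^{-\omega(1)}$ and Lemma~\ref{lm:sample} holds.

Under $Q^*$ the groups are independent. Each group has likelihood ratio $\ell^{-1}\sum_iQ(z_i)/Q_0(z_i)=1+o(1)$ and chi-squared divergence $\chi^2(Q\Vert Q_0)/\ell=\ell\chi(\mu)/n$. Hence $\D{Q^*}{Q_0^n}\to\chi(\mu)/2$, and Lemma~\ref{lm:cont} gives covertness. Finally, let $\epsilon\to0$ and use~\eqref{eq:scale}.
\end{IEEEproof}

\subsection{Gaussian channels}

Let $Y=X+N_Y$ and $Z=\sqrt gX+N_Z$, with $g>0$, standard Gaussian noises and innocent input $0$. Require every codeword to satisfy $\|\bx\|^2\le nP_{\max}$ for a fixed $P_{\max}>0$. Then Lemma~\ref{lm:cont} again applies with $b=O(n)$.

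\begin{theorem}\label{th:gauss}
For these channels,
\[
\cR(\delta,\rho)=\big\{(r,k):\ 0\le r\le\sqrt\delta/g,\ \ k\ge[g(1-e^{-2\rho})-1]^+\,r\big\}.
\]
If $g(1-e^{-2\rho})<1$, every $r<\sqrt\delta/g$ is achievable with $K=1$.
\end{theorem}

For example, no key is needed against a warden with a 10\,dB advantage if he stores less than $\frac12\log_2(10/9)\approx0.076$ bit per sample.

\begin{IEEEproof}
\setcounter{paragraph}{0}
\paragraph{Achievability}
Let $0<r<\sqrt\delta/g$, and let $X$ be uniform on $\{\pm a\}$ with $a^2=2r/\sqrt n$. Condition each output on $|Z|\le\log n$. For every input sequence, this changes the law of $\bZ$ by $n^{-\omega(1)}$ in total variation. The conditioned pair has $\lambda_z(\pm a)=1\pm\tanh(\sqrt gaz)$, so it is $\frac12$-weak with $\kappa=ga^2\log^2n$.

Suppose that $\I(Z;U)\le\rho$. Expanding $\tanh$ and the binary entropy gives
\[
\I(X;U)=\tfrac12ga^2\big(\E[\E[Z|U]^2]+o(1)\big),
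\]
uniformly in $U$. The variance and differential entropy of $Z$ tend to those of a standard Gaussian. The maximum-entropy bound then gives $\E(Z-\E[Z|U])^2\ge e^{-2\rho}-o(1)$. Hence
\[
n\,\IB(\rho)\le\big(g(1-e^{-2\rho})+o(1)\big)\,r\sqrt n .
\]
For the original channels, $n\D{Q}{Q_0}\to g^2r^2<\delta$. Bob's log-likelihood ratio has mean $r\sqrt n$ and variance $2r\sqrt n$, and $1+\chi^2(P\Vert P_0)=\cosh a^2$. The proof of Theorem~\ref{th:ach} now applies with $A=r$ and $B_\rho=g(1-e^{-2\rho})r$.

\paragraph{Converse for the throughput}
Let $E=\E\|\bX\|^2$. A warden with $O(\log n)$ memory can compute
\[
F=n^{-1}\sum_i\lfloor n\min(Z_i^2,n^2)\rfloor\le\|\bZ\|^2 .
\]
Under transmission, $\E F\ge n+gE-2$ for large $n$. The variational formula for relative entropy, with $t=\sqrt{\delta/n}$, gives
\[
\delta+o(1)\ge t(n+gE-2)+\tfrac n2\log(1-2t)=tgE-\delta-o(1).
\]
So $gE\le(2+o(1))\sqrt{\delta n}$. Since $(1-P_{\rm err})\log M\le E/2+1$, we obtain $r\le\sqrt\delta/g$ and $\log M=O(\sqrt n)$.

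\paragraph{Converse for the key}
Fix $\rho'<\rho$ with $g'=g(1-e^{-2\rho'})>1$. If there is none, there is nothing to prove. Let $\Phi$ be the channel $U=\sqrt{1-e^{-2\rho'}}Z+e^{-\rho'}N'$ with $N'$ standard Gaussian. Then $\I(Q_0,\Phi)=\rho'$, and $U$ equals $\sqrt{g'}X$ plus standard Gaussian noise. Appendix~\ref{app:sim} shows that Lemma~\ref{lm:sim} holds for this channel, so~\eqref{eq:b} holds.

Given $(W,S)$, the vector $\bY$ has the law of $\bU/\sqrt{g'}$ plus independent Gaussian noise of variance $1-1/g'$. This operation is an Ornstein--Uhlenbeck step. It multiplies relative entropy to the standard Gaussian by at most $1/g'$, in every dimension~\cite[Ch.~5]{BGL}. Therefore
\[
(1-P_{\rm err})\log M-1\le\big(\log M+\log K+o(\sqrt n)\big)/g',
\]
which gives $k\ge(g'-1)r$. Let $\rho'\to\rho$.
\end{IEEEproof}

The weakness of the signal is essential to~\eqref{eq:second}. We do not know whether the analogue of Theorem~\ref{th:res} holds at positive rates, where it would apply to the wiretap channel.

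\appendices

\section{Proof of Lemma~\ref{lm:cont}}
The bound is increasing in $\eta$, so assume that $\V(P,P')=\eta>0$ and that $P'\ll R$. Write the densities with respect to $R$ as $f=w+u$ and $f'=w+u'$, where $w=\min(f,f')$. Then $\E_Ru=\E_Ru'=\eta$. The log-sum inequality and Jensen's inequality give
\[
\E_Rf\log f\le\E_Rw\log\frac{w}{1-\eta}+\E_Ru\log\frac u\eta\le\E_Rw\log w+\eta+\eta\log\frac{e^b}{\eta^2}.
\]
Since $t\log t$ is superadditive,
\[
\E_Rw\log w\le\E_Rf'\log f'-\E_Ru'\log u'\le\D{P'}{R}+\eta\log(1/\eta).
\]

\section{Proof of Lemma~\ref{lm:code}}
(i) For fixed $\sigma$, the $N$ codewords are i.i.d.\ with law $\Pi^n$. Let $\varepsilon_w$ be independent random signs. Apply symmetrization, then contraction for $t\mapsto[t]^+$, and then pass from $\mathcal G$ to $\mathcal F$ by linearity. This gives
\[
\E\Delta(\sigma)\le4\,\E\sup_{f\in\mathcal F}\Big|\frac1N\sum_w\varepsilon_wf(\bx(w,\sigma))\Big| .
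\]
We have $|f_v-f_{v'}|\le nc^{n-1}\|v-v'\|_\infty$, and $v$ has $O(n)$ bounded coordinates. So $\mathcal F$ has an $e^{-n}$-net of size $e^{O(n^2)}$ in the supremum norm. Each $f\in\mathcal F$ satisfies $0\le f\le\Lambda$ and $\E_{\Pi^n}f^2\le\Lambda$. Bernstein's inequality, a union bound over the net, and $\Lambda/N\le e^{-\epsilon s}$ give
\[
\E\Delta(\sigma)=O\big(e^{-n}+n\sqrt{\Lambda/N}+n^2\Lambda/N\big)=o(\xi).
\]
Markov's inequality proves (i).

(ii) Averaged over the code, $\log L_j(\bX)$ is a sum of independent bounded terms with total mean at most $\epsilon s/2$. Its variance is $O(n\kappa)$, because $t\log^2t=O((t-1)^2)$ on $[1/c,c]$. Bernstein's inequality gives
\[
\P(L_j(\bX)>\Lambda_2)\le\exp(-n^{\theta-o(1)})=o(\xi).
\]
Apply Markov's inequality again.

(iii) Fix $j$ and $\mathcal A$. By~\eqref{eq:soft} and the last display, the expected total variation is at most $\xi+\sqrt{\Lambda_2/m}\le\eta$. It is a function of $mN_0$ independent words, each of which can change it by at most $1/(mN_0)$. By McDiarmid's inequality, it exceeds $2\eta$ with probability at most $e^{-2\eta^2mN_0}\le N^{-2m}$. There are at most $JN^m$ pairs $(j,\mathcal A)$.

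\section{Proof of Lemma~\ref{lm:dec}}
Let $k(v,u)=e^{-\beta\|v-u\|^2/2}$ and $F_q(v)=\int k(v,u)\,q(du)$. For $v\in\cK$ we have $F_q(v)\ge e^{-2\beta n\kappa}$. By weak compactness, some distribution $q$ on $\cK$ maximizes $\E\log F_q(\tV)$. Differentiating in the direction of a point mass gives
\[
C(u):=\E\big[k(\tV,u)/F_q(\tV)\big]\le1\qquad\text{for all }u\in\cK .
\]
Projection onto $\cK$ does not increase the distance to any point of $\cK$, so this holds for every $u$. Since $\int C\,dq=1$, we have $C=1$ $q$-almost everywhere.

Given $\tV=v$, draw $V$ with density $k(v,\cdot)/F_q(v)\le e^{2\beta n\kappa}$ with respect to $q$. By Bayes' rule, for $q$-almost every $u$ and every $y$,
\[
\E\big[e^{\beta\langle y,\tV-u\rangle-\beta\|y\|^2/2}\,\big|\,V=u\big]=C(u+y)\le1 .
\]
This is the required exponential bound. Differentiating at $y=0$, where equality holds, gives $\E[\tV|V]=V$.

\section{Proof of Lemma~\ref{lm:evid}}
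Write $H=H_j=(G,V)$. Let $\varphi(v)=\E_\Pi[v\log v]$. This function is convex, and it takes values in $[0,\kappa]$ on the coordinates of $\cK$. Define
\[
\mathcal B=\Big\{\sum_i\varphi(V_i)>n\,\IB(\rho)+\epsilon s/2\Big\}.
\]
Given $H$, draw $\bX$ with density $f_V$. Then $\log f_V(\bX)$ is a sum of independent bounded terms, with mean $\sum_i\varphi(V_i)$ and variance $O(n\kappa)$. Outside $\mathcal B$, Bernstein's inequality bounds the probability that $f_V(\bX)>\Lambda_1$ by $\sqrt\xi$. It remains to show that $\P(\mathcal B)\le\sqrt\xi$. Suppose otherwise. We use a change of measure, as in~\cite{TW}, to build a test channel that exceeds $\IB$.

Let $\mathcal E$ be the complement of the event in~\eqref{eq:bounded} at time $t_j$, and let $\nu$ be the ideal law conditioned on $\mathcal B\cap\mathcal E$. Then $\P(\mathcal E^c|\mathcal B)\le\sqrt\xi$ and $\P(\mathcal B\cap\mathcal E)\ge\sqrt\xi/2$. Let $q_g$ be the measure from Lemma~\ref{lm:dec} for the state $g$. With respect to $Q^n(d\mathbf z)R_{t_j}(g)q_g(dv)$, the law of $(\bZ,H)$ under $\nu$ has density at most $2\xi^{-1/2}e^{\rho n+2\beta n\kappa}$.

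Let $I$ be uniform on $[n]$ and independent, and under $\nu$ put $Z'=Z_I$ and $U'=(I,H)$. Relative entropy to a product law is at least the sum of the marginal relative entropies. Since $\beta\kappa\le n^{-\zeta+o(1)}$, we obtain
\begin{equation}\label{eq:rate}
\E\,\D{P_{Z'|U'}}{Q}\le\rho+n^{-\zeta+o(1)},\qquad \D{P_{Z'}}{Q}\le n^{-1}\log(2/\sqrt\xi).
\end{equation}
By Pinsker's inequality, $\tau:=\V(P_{Z'},Q)\le n^{-\zeta}$. The event $\mathcal B$ is determined by $H$, and $V_i=\E[\lambda_{Z_i}|H]$ under the ideal law. Conditioning further on whether $\mathcal E$ occurs, convexity gives
\begin{equation}\label{eq:gain}
\E\,\varphi\big(\E[\lambda_{Z'}|U']\big)\ge\IB(\rho)+\frac{\epsilon s}{2n}-\kappa\sqrt\xi .
\end{equation}

Now couple $Z'$ maximally with $Z\sim Q$, and let $\Theta=\one\{Z=Z'\}$. Put $U=U'$ if $\Theta=1$, and $U=\bot$ otherwise. Draw $X$ from its posterior given $Z$, so that $X-Z-U$.

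Conditioning on $\Theta$ increases the first quantity in~\eqref{eq:rate} by at most $h(\tau)$. The law of $Z$ given $U=\bot$ has density at most $1/\tau$, so this value contributes at most $\tau\log(1/\tau)$ to $\I(Z;U)$. Therefore $\I(Z;U)\le\rho+n^{-\zeta+o(1)}$.

Conditioning on $\Theta$ does not decrease the left side of~\eqref{eq:gain}, and the event $\Theta=0$ contributes at most $\kappa\tau$. Therefore
\[
\I(X;U)=\E\,\varphi\big(\E[\lambda_Z|U]\big)\ge\IB(\rho)+\frac{\epsilon s}{2n}-\kappa(\sqrt\xi+\tau).
\]
But the analogue of~\eqref{eq:scale} gives $\I(X;U)\le\IB(\rho)+\kappa n^{-\zeta+o(1)}$. Since $\kappa n^{-\zeta+o(1)}=o(s/n)$, this is a contradiction.

\section{Proof of Lemma~\ref{lm:sim}}\label{app:sim}
We simulate $\Phi$ by rejection sampling, as in~\cite{Harsha}. Choose $\I(Q_0,\Phi)<\rho_1<\rho_2<\rho$, and split $[n]$ into blocks of lengths between $n^{3/4}$ and $2n^{3/4}$. For a block $z$ of length $\ell$, let $r_z(u)$ be the density of $\Phi^\ell(\cdot|z)$ with respect to $(Q_0\Phi)^\ell$. Let $c_z$ be the probability of $\{r_z\le e^{\ell\rho_1}\}$ under $\Phi^\ell(\cdot|z)$.

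The warden buffers the block and aborts with probability $1-c_z$. Otherwise he scans $\lceil e^{\ell\rho_2}\rceil$ independent samples from $(Q_0\Phi)^\ell$ on his random tape. He accepts a sample $u$ with probability $e^{-\ell\rho_1}r_z(u)\one\{r_z(u)\le e^{\ell\rho_1}\}$. He stores the index of the first accepted sample, and aborts if there is none. His total memory is $\rho_2n+o(n)\le\rho n$.

The output of this procedure is a sub-probability measure bounded by $\Phi^\ell(\cdot|z)$. Hence there is a kernel from $\bZ$ to $(\bU,\mathcal A)$, with $\mathcal A$ the abort event, under which $\bU$ has the desired law and the warden outputs $\bU$ outside $\mathcal A$. Given $z$, a block aborts with probability at most $1-c_z+e^{-\ell(\rho_2-\rho_1)}$. A Chernoff bound gives $P^0(\mathcal A)\le e^{-\Omega(n^{3/4})}$. Covertness and data processing then give $\pi:=P^1(\mathcal A)=O(n^{-3/4})$.

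Let $L$ be the likelihood ratio of $(\bU,\one_{\mathcal A})$ between transmission and silence. Covertness of the warden's output gives $\E^1[\one_{\mathcal A^c}\log L]\le\delta+1$ for large $n$. Since $\E^1L\le e^{O(n)}$, Jensen's inequality gives
\[
\E^1[\one_{\mathcal A}\log L]\le\pi\big(O(n)+\log(1/\pi)\big)=O(n^{1/4}).
\]
Adding the two bounds and discarding $\one_{\mathcal A}$ proves the lemma.

For the Gaussian channel, the warden cannot buffer real numbers. He partitions $[-n,n]$ into cells of width $n^{-10}$, adds the two tails as cells, and buffers the cell of each $Z_i$. He then uses his tape to draw $Z_i'$ from $Q_0$ conditioned on that cell. Under silence, $\bZ'\sim Q_0^n$ exactly. The information density of the Gaussian test channel has exponential moments near zero, so the proof above applies to $\bZ'$. Under transmission, $|x_i|=O(\sqrt n)$, which gives $\V(P_{\bZ'},P_{\bZ})=O(n^{-8})$. Lemma~\ref{lm:cont} transfers the conclusion from $\bZ'$ to $\bZ$.

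\section{Proof of Lemma~\ref{lm:sample}}
We adapt the sampling argument of~\cite{NZ,Vadhan}. Let $c_0=\log(1/\min_zQ_0(z))$. All sums over $i$ below range over $[n'\ell]$ unless they are restricted to $T$.

\paragraph*{A property of the patterns}
With probability $1-o(1)$, for every $d\in[0,c_0]^{n'\ell}$, fewer than $n$ patterns satisfy
\begin{equation}\label{eq:badT}
\sum_{i\in T}d_i>\ell^{-1}\sum_id_i+\epsilon n'.
\end{equation}
To see this, round $d$ to a grid of mesh $\epsilon/4$, which has $e^{O(n)}$ points. For a grid point, Hoeffding's inequality shows that one pattern has excess above $\epsilon n'/2$ with probability $e^{-\Omega(n')}$. The probability that $n$ patterns do so is at most $(K_0e^{-\Omega(n')})^n=e^{-\Omega(nn')}$. A union bound proves the claim.

\paragraph*{Information on a pattern under silence}
Fix a warden, and let $G$ be his state at the end of some group. Under silence, $(\bZ,G)$ is independent of the selected pattern. Define
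\[
a_i=\log\frac{P^0(Z_i|Z^{i-1},G)}{Q_0(Z_i)},\qquad d_i=\E^0[a_i|Z^{i-1},G]\in[0,c_0].
\]
Since $G$ is a function of $\bZ$, we have $\sum_ia_i=\log(1/P^0(G))$. This is at most $(\rho+\epsilon)n$, except with probability $e^{-\epsilon n}$. The martingale differences $a_i-d_i$ have uniformly bounded conditional exponential moments, because $a_i\le c_0$ and $\E^0[e^{-a_i}|Z^{i-1},G]\le1$. So, except with probability $e^{-\Omega(n')}$,
\[
\sum_id_i\le\sum_ia_i+\epsilon n\qquad\text{and}\qquad\sum_{i\in T}a_i\le\sum_{i\in T}d_i+\epsilon n'.
\]
Unless~\eqref{eq:badT} holds, it follows that $\sum_{i\in T}a_i\le(\rho+4\epsilon)n'+O(1)$.

Let $r_T=P(G|Z_T)/P^0(G)$, where $P(G|Z_T)$ is the kernel of the induced observer. Then
\[
\E^0\big[r_Te^{-\sum_{i\in T}a_i}\big]\le\sum_gP^0(g)\sum_zP^0(z_T|g)\prod_{i\notin T}P^0(z_i|z^{i-1},g)=1 .
\]
So $\log r_T\le\sum_{i\in T}a_i+\epsilon n'$, except with probability $e^{-\epsilon n'}$. Altogether, the average over the $K_0$ patterns of $P^0(r_T>e^{(\rho+6\epsilon)n'})$ is at most $2n/K_0$.

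\paragraph*{Change of measure}
By Markov's inequality and a union bound over the groups, all but a fraction $2n^2K_0^{-1/2}$ of the patterns make this probability at most $K_0^{-1/2}$ at the end of every group. For such a pattern, the Cauchy--Schwarz inequality bounds the corresponding probability under $Q_T$ by $K_0^{-1/4}e^{O(\ell)}$. This is smaller than the value of $\xi$ at length $n'$. Hence~\eqref{eq:bounded} holds, with $R_t$ equal to the law of the state under silence.

\end{document}
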